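\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Simpler cones for lifted polytope methods:\\ a generic dichotomy and an approximation gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted polytope methods replace a set of $n\times n$ matrices by a set with an invariant cone, whose products have the same spectral radii up to a fixed power. We ask when such a lifting, designed for one given set and of any dimension, can use a cone described by linear matrix inequalities of size less than $n$. For $m,n\ge2$ we settle this for almost every set of $m$ matrices: if the set is dominated it lifts to nonnegative matrices, and otherwise size $n$ is necessary.

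We also prove that, for a nonempty open family of pairs in each dimension $n\ge2$, such cones do not even allow approximate liftings. The growth rate of some product is always wrong by a factor bounded away from one, whatever the dimension of the lifting.
\end{abstract}

\section{Introduction}

Let $\cM=\{A_1,\dots,A_m\}$ be an indexed set of invertible real $n\times n$ matrices, with $m,n\ge2$. It defines the \emph{switching system}
\[
x_{t+1}=A_{\sigma(t)}x_t,\qquad \sigma(t)\in\{1,\dots,m\}.
\]
For a word $w=i_1\cdots i_t$ of length $|w|=t$, write $A_w=A_{i_1}\cdots A_{i_t}$. The numbers $\rho(A_w)^{1/|w|}$, where $\rho$ is the spectral radius, are the growth rates of the system under periodic signals. Their supremum is the \emph{joint spectral radius}, which decides stability under arbitrary switching. Their infimum is the \emph{joint spectral subradius}. See \cite{book} for both.

Norms are Euclidean, and $f\asymp g$ means that $f/g$ lies between two positive constants. We call $\cM$ \emph{absolutely irreducible} if its products span $\R^{n\times n}$, and \emph{Zariski dense} if no nonzero polynomial vanishes on all their scalar multiples. The second property implies the first. We call $\cM$ \emph{generic} if its $mn^2$ entries are algebraically independent over $\Q$. Lebesgue almost every set is generic.

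\subsection{Invariant cones}

A \emph{cone} $K$ is closed, convex and pointed, with nonempty interior. Its dual is $K^*$. Several methods for the joint spectral radius need a common invariant cone and create one by lifting \cite{BN,PJ,PJB}. The conitope algorithms of Jungers, Guglielmi and Cicone \cite{JGC,JCG} lift to the positive semidefinite cone $\cS^n_+$, and so solve semidefinite programs at every step. The paper \cite{JGC} ends by asking whether a simpler cone could serve for general matrices.

If a lifting only had to reproduce the joint spectral radius of one set, $1\times1$ matrices would do. But the algorithms compare the spectral radii of individual products, and they are also proposed for the subradius. We therefore ask a lifting to follow every product.

\begin{definition}[Lifting]
Let $\eps\ge0$. An \emph{$\eps$-lifting} of $\cM$ with exponent $p>0$ consists of real matrices $B_1,\dots,B_m$ of any size $d$ and a cone $K\subset\R^d$, such that $B_iK\subset K$ for all $i$ and
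\[
e^{-\eps|w|}\rho(A_w)\le\rho(B_w)^{1/p}\le e^{\eps|w|}\rho(A_w)
\]
for every nonempty word $w$. A \emph{lifting} is a $0$-lifting.
\end{definition}

All these data may depend on the whole set $\cM$ in any way, and the $B_i$ may be singular or reducible. We measure the simplicity of $K$ by Averkov's semidefinite extension degree \cite{Av}.

\begin{definition}[Block size]
The \emph{block size} of $K$ is the least $k$ such that $K$ is a linear image of an affine section of $(\cS^k_+)^r$ for some $r$. It is infinite if there is no such $k$. We write $\beta(\cM)$ for the least block size of the cone of a lifting of $\cM$.
\end{definition}

Block size $1$ corresponds to linear programming, and block size $2$ to second-order cone programming. A cone of finite block size is semialgebraic. We use two known facts.
\begin{itemize}
\item[(F1)] Having block size at most $k$ is preserved by linear sections, duals and Cartesian products \cite[Lemma 1.4, Corollary 1.8]{Sch}.
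\item[(F2)] If $K$ has block size at most $k$, there are $r$ and maps $\mathbf a:K\to(\cS^k_+)^r$, $\mathbf b:K^*\to(\cS^k_+)^r$ with $\ell^\top z=\langle\mathbf b(\ell),\mathbf a(z)\rangle$ for all $z\in K$, $\ell\in K^*$ \cite{GPT,Av}.
\end{itemize}

Fawzi \cite{Fa} proved that $\cS^3_+$ has block size $3$, and Averkov \cite{Av} that $\cS^n_+$ has block size $n$. Saunderson \cite{Sa} extended their obstruction to other building blocks. These results concern a given cone, whereas our cone is unknown and may be adapted to $\cM$. A different contrast between polyhedral and semidefinite invariant cones, concerning continuous lower bounds on Lyapunov exponents, appears in \cite{PrJ}.

\subsection{Dominated sets}

\begin{definition}[Domination]
Let $\kappa(w)=\sigma_2(A_w)/\sigma_1(A_w)$ be the ratio of the two largest singular values. The set $\cM$ is \emph{dominated} if $\kappa(w)\le C\tau^{|w|}$ for all $w$, with constants $C>0$ and $0<\tau<1$.
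\end{definition}

The following characterization extends a planar result of \cite{ABY}.

\begin{thm}[Bochi and Gourmelon {\cite[Theorem B]{BG}}]\label{thm-bg}
The set $\cM$ is dominated if and only if there is a nonempty set $\mathcal C\subset\PP^{n-1}(\R)$, disjoint from some hyperplane, whose interior contains the closure of $\bigcup_iA_i\mathcal C$.
\end{thm}

We also need a non-strict notion, which is a form of path-complete positivity \cite{FJS}.

\begin{definition}[Invariant multicone]
An \emph{invariant multicone} is a finite family of cones $K_a\subset\R^n$, with a rule $(i,a)\mapsto i\cdot a$ such that $A_iK_a\subset K_{i\cdot a}$. It is \emph{semialgebraic} if every $K_a$ is.
\end{definition}

\section{Plan}

Our main result, Theorem \ref{thm-main}, states that for every generic set
\[
\beta(\cM)=\begin{cases}1&\text{if $\cM$ is dominated,}\\ n&\text{otherwise.}\end{cases}
\]
In particular, for $n\ge3$, a generic set that lifts to second-order cones already lifts to nonnegative matrices. This answers the question of \cite{JGC} for almost every individual set, with liftings and simplicity understood as above.

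Section \ref{sec-lift} presents the two liftings that attain these values. Section \ref{sec-bounds} proves two lower bounds. First, for absolutely irreducible sets that satisfy an open focusing condition, $\eps$-liftings of block size less than $n$ do not exist below an explicit threshold. Second, a Zariski dense set with $\beta(\cM)<n$ has a semialgebraic invariant multicone in its original space. In Section \ref{sec-generic} we show that a generic set with such a multicone is dominated. Section \ref{sec-ex} treats explicit sets, one of them taken from \cite{JGC}. The longer proofs are in the appendices.

\section{The liftings}\label{sec-lift}

\subsection{Two liftings}

The \emph{semidefinite lifting} $B_i:X\mapsto A_iXA_i^\top$ preserves $\cS^n_+$ and has exponent $2$ \cite{BN,PJB}. Hence $\beta(\cM)\le n$ always. The second lifting is a routine consequence of Theorem \ref{thm-bg}.

\begin{proposition}\label{prop-dom}
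A dominated set has a lifting to nonnegative matrices, with exponent $1$.
\end{proposition}

\begin{proof}
View the set $\mathcal C$ of Theorem \ref{thm-bg} in an affine chart $\{y^\top x=1\}$. Cover the closure of $\bigcup_iA_i\mathcal C$ by finitely many closed cubes contained in $\mathcal C$. Let $D_a$ be the connected components of their union, and let $V_a$ be the set of vertices of the cubes in $D_a$.

By connectedness, $A_i$ maps $D_a$ projectively into one component $D_b$, and $y^\top A_ix$ has constant sign on $D_a$. So there are nonnegative matrices $B_i$, indexed by the vertices, with
\[
\pm A_iv=\sum_{v'\in V_b}(B_i)_{v'v}\,v'\qquad(v\in V_a).
\]
Here the sign depends only on $(i,a)$, and the other entries of $B_i$ are zero. By induction the same formula holds for $A_w$ and $B_w$. Since $y^\top v'=1$ for every vertex, the sum of column $v$ of $B_w$ is $\asymp|A_wv|$. The vertices span $\R^n$, so $\|B_w\|\asymp\|A_w\|$. Applying this to powers of $w$ gives $\rho(B_w)=\rho(A_w)$.
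\end{proof}

\subsection{From spectral radii to norms}

Let $K,K'$ be cones, $z\in\inter K$ and $\ell\in\inter K'^*$. A nonzero $B$ with $BK\subset K'$ satisfies $Bz\ne0$, since otherwise its range would lie in $K'\cap-K'$. By compactness,
\begin{equation}\label{eq-pos}
\ell^\top Bz\asymp\|B\|\qquad\text{for all $B\ne0$ with }BK\subset K'.
\end{equation}
A reducible lifting can have norms much larger than its spectral radii suggest. The next lemma, proved in Appendix \ref{app-norm}, removes this difficulty.

\begin{lemma}\label{lem-norm}
Let $\cM$ be absolutely irreducible. Every $\eps$-lifting can be replaced by one with the same exponent and no larger block size such that, for some $C$ and all $w$,
\begin{equation}\label{eq-norm}
C^{-1}e^{-\eps|w|}\|A_w\|\le\|B_w\|^{1/p}\le Ce^{\eps|w|}\|A_w\|.
\end{equation}
\end{lemma}

\section{Bounds and rigidity results}\label{sec-bounds}

\subsection{Neighborly configurations}

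We start with a quantitative version of the Ramsey argument of Fawzi and Averkov \cite{Fa,Av}. Their argument uses exact zeros and colours sets by ranks. We colour by determinants, so that small entries can replace zeros. In this subsection $s$ ranges over $\{1,\dots,M\}$, and $T$ over its $k$-element subsets.

\begin{lemma}\label{lem-ramsey}
For $k,r\ge1$ and $\eta>0$ there are $M$ and $C$ with the following property. Let $0<\delta<1/2$, and let $S(T,s)=\langle\mathbf b(T),\mathbf a(s)\rangle$ with $\mathbf a(s),\mathbf b(T)\in(\cS^k_+)^r$. If $S\le1$ everywhere and $S(T,s)\le\delta$ whenever $s\in T$, then $S(T,s)\le C\delta^{1-\eta}$ for some $T$ and some $s\notin T$.
\end{lemma}

\begin{proof}
By using $kr$ blocks we may assume that $\mathbf a_j(s)=v_j(s)v_j(s)^\top$. In block $j$, restrict to the span of the $v_j(s)$ and change coordinates so that $\sum_sv_j(s)v_j(s)^\top=I$. Then
\[
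\sum_j\tr\mathbf b_j(T)=\sum_sS(T,s)\le M.
\]
For any set $U$ of indices put $G_j(U)=I+\delta^{-1}\sum_{s\in U}v_j(s)v_j(s)^\top$, so that $1\le\det G_j(U)\le\delta^{-2k}$. Colour $T$ by the list of integers
\[
\big\lfloor\log\det G_j(T)\,/\log\delta^{-\eta}\big\rfloor,\qquad j=1,\dots,kr.
\]
There are at most $(1+2k/\eta)^{kr}$ colours. By Ramsey's theorem we can choose $M$, depending only on $k,r,\eta$, so that there is a set $W$ of $k+1$ indices whose $k$-element subsets have one colour. Write $W=T\cup\{s\}$.

The determinant of $G_j(W)$ is the sum, over $U\subset W$, of $\delta^{-|U|}$ times the Gram determinant of $(v_j(t))_{t\in U}$. These terms are nonnegative, and the term $U=W$ is zero. Hence
\[
\det G_j(W)\le\sum_{t\in W}\det G_j(W\setminus\{t\})\le(k+1)\delta^{-\eta}\det G_j(T).
\]
The ratio $\det G_j(W)/\det G_j(T)$ equals $1+\delta^{-1}v_j(s)^\top G_j(T)^{-1}v_j(s)$. Therefore
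\[
v_j(s)v_j(s)^\top\preceq(k+1)\delta^{1-\eta}G_j(T).
\]
Pairing with $\mathbf b_j(T)$ and summing over $j$ gives $S(T,s)\le(k+1)(M+k)\delta^{1-\eta}$.
\end{proof}

\begin{lemma}\label{lem-config}
Let $k=n-1$. Let $X,Y\subset\R^n\setminus\{0\}$ be open, with $y^\top x=0$ for some $x\in X$, $y\in Y$. For every $M$ there are $x_s\in X$ and $y_T\in Y$ such that $y_T^\top x_s=0$ exactly when $s\in T$.
\end{lemma}

\begin{proof}
Take a basis $f_0=x,f_1,\dots,f_{n-2}$ of $y^\perp$, and $f_{n-1}$ with $y^\top f_{n-1}=1$. Let $x(t)=\sum_jt^jf_j$. Choose distinct reals $t_1,\dots,t_M$, put $x_s=x(t_s)$, and define $y_T$ by $y_T^\top x(t)=\prod_{s\in T}(t-t_s)$. As the $t_s$ tend to zero, $x_s\to x$ and $y_T\to y$.
\end{proof}

\subsection{Approximate liftings}

For an invertible matrix $G$ and a unit vector $x$, let
\[
\phi(G,x)=\|(I-xx^\top)G\|\;|G^{-1}x|.
\]
This is the norm of the derivative of the projective map $G$ at the direction that it sends to $x$.

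\begin{definition}[Focusing set]
Let $\gamma>0$. The set $\cM$ is \emph{$\gamma$-focusing} if for every unit vector $x$ there are nonempty words $u,v$ with $\phi(A_u,x)<e^{-\gamma|u|}$ and $\phi(A_v^\top,x)<e^{-\gamma|v|}$.
\end{definition}

In a focusing set, one long product can be aimed at a direction that another one almost annihilates. Cancellations of this kind also underlie the discontinuities of the subradius studied in \cite{BM}.

\begin{thm}\label{thm-gap}
Let $\cM$ be absolutely irreducible and $\gamma$-focusing. If $\eps<\gamma/4$, then every $\eps$-lifting of $\cM$, of any dimension and exponent, has block size at least $n$.
\end{thm}

\begin{proof}
Let $x'=G^{-1}x/|G^{-1}x|$. Then $(I-xx^\top)G=(I-xx^\top)G(I-x'x'^\top)$, so
\[
\phi(GH,x)\le\phi(G,x)\,\phi(H,x').
\]
By compactness of the sphere, the words in the definition can be taken of length at most some $L$. We concatenate them and use $|G^{-1}x|\ge1/\|G\|$. For all unit vectors $x,y$ and all $N$, this gives words $u,v$ with lengths in $[N,N+L]$ and
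\[
\|(I-xx^\top)A_u\|\le e^{-\gamma N}\|A_u\|,\qquad
\|A_v(I-yy^\top)\|\le e^{-\gamma N}\|A_v\|.
\]
Here $u$ depends only on $(x,N)$, and $v$ only on $(y,N)$. It follows that
\begin{equation}\label{eq-cancel}
\frac{\|A_vA_u\|}{\|A_v\|\,\|A_u\|}=|y^\top x|+O(e^{-\gamma N}).
\end{equation}

Suppose that an $\eps$-lifting has block size at most $k=n-1$. We may assume \eqref{eq-norm}. Take $r$ from (F2), take $\eta>0$ with $4\eps/\gamma<1-\eta$, and take $M$ from Lemma \ref{lem-ramsey}. Fix unit vectors $x_s,y_T$ with the zero pattern of Lemma \ref{lem-config}, and let $u_s,v_T$ be the corresponding words. For fixed $z\in\inter K$ and $\ell\in\inter K^*$, put
\[
S(T,s)=c\,e^{-2p\eps N}\,
\frac{(B_{v_T}^\top\ell)^\top(B_{u_s}z)}{\|A_{v_T}\|^p\,\|A_{u_s}\|^p},
\qquad\delta=e^{-p\gamma N}.
\]
By (F2), $S$ has the form required in Lemma \ref{lem-ramsey}. Now combine \eqref{eq-pos}, \eqref{eq-norm} and \eqref{eq-cancel}. For small constants $c,c'>0$ and all large $N$, we obtain $S\le1$ and
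\[
S(T,s)\le\delta\quad(s\in T),\qquad
S(T,s)\ge c'e^{-4p\eps N}=c'\delta^{4\eps/\gamma}\quad(s\notin T).
\]
As $N\to\infty$ this contradicts Lemma \ref{lem-ramsey}.
\end{proof}

Example \ref{ex-sharp} shows that the constant $1/4$ is best possible for $n=2$.

\begin{corollary}
For every $n\ge2$ there are $\eps>0$ and a nonempty open family of pairs of $n\times n$ matrices, none of which has an $\eps$-lifting of block size less than $n$.
\end{corollary}

\begin{proof}
Javaheri \cite{Ja} constructed a pair whose products are dense in $\R^{n\times n}$. Both matrices are invertible, since otherwise all invertible products would be powers of one matrix. We have $\phi(I+xx^\top,x)=1/2$. So, by density and compactness of the sphere, the pair is $\gamma$-focusing for some $\gamma>0$. It is absolutely irreducible, and both properties are open.
\end{proof}

\subsection{Exact liftings}

We now drop the focusing assumption. Spectral radii are known to be very rigid for Zariski dense semigroups \cite{Be}. We need a form of this rigidity that respects the cone.

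\begin{proposition}\label{prop-rigid}
Let $\cM$ be Zariski dense, and consider a lifting that satisfies \eqref{eq-norm} with $\eps=0$. There are nonzero $x_0,y_0\in\R^n$, $z_0\in K$ and $\ell_0\in K^*$ with
\begin{equation}\label{eq-rigid}
\ell_0^\top B_wz_0=|y_0^\top A_wx_0|^p\qquad\text{for all }w.
\end{equation}
Moreover, $p$ is an integer.
\end{proposition}

\begin{proof}
Every Zariski dense subsemigroup of $SL_n(\R)$ contains a matrix whose eigenvalues have distinct moduli \cite{GM,BQ}. Normalizing determinants and squaring, we find a product $A_{w_0}$ with eigenvalues $\lambda_1>\dots>\lambda_n>0$. Let $\Pi_j$ be its spectral projectors, and write $\Pi_1=x_0y_0^\top$.

\textbf{The identity.} Let $\Gamma$ be the closure of the set of pairs $(tA_w,|t|^pB_w)$, $t\in\R$. It is a semigroup, and $C^{-1}\|A\|\le\|B\|^{1/p}\le C\|A\|$ for $(A,B)\in\Gamma$. Hence $H=\{B:(\Pi_1,B)\in\Gamma\}$ is a nonempty compact semigroup of nonzero matrices that preserve $K$.

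Take an element of least rank in $H$. The closure of its powers is a compact semigroup, so it contains an idempotent $P$, again of least rank. The elements of $PHP$ are invertible on the range of $P$. A compact semigroup of invertible operators is a group, so $PHP$ is a compact group. Its Haar average $Q$ preserves $K$, satisfies $gQ=Qg=Q=Q^2$ for $g\in PHP$, and is nonzero by \eqref{eq-pos}.

Let $t=y_0^\top A_wx_0$. Then $(t\Pi_1,PB_wP)\in\Gamma$. So $PB_wP=0$ if $t=0$, and $|t|^{-p}PB_wP\in PHP$ otherwise. In both cases $QB_wQ=|t|^pQ$. Choose $z\in K$ and $\ell\in K^*$ with $\ell^\top Qz=1$. Then $z_0=Qz$ and $\ell_0=Q^\top\ell$ satisfy \eqref{eq-rigid}.

\textbf{The exponent.} For $x=A_ux_0$ and $y=A_v^\top y_0$ with $y^\top\Pi_1x\ne0$, put $c_j=y^\top\Pi_jx/y^\top\Pi_1x$. The vectors $c=(c_2,\dots,c_n)$ so obtained are Zariski dense in $\R^{n-1}$. With $\mu_j=\lambda_j/\lambda_1$ and $N$ large, the binomial series gives
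\[
\Big(1+\sum_{j\ge2}c_j\mu_j^N\Big)^p=\sum_\nu q_\nu(c)\,\nu^N.
\]
Here $\nu$ runs through the distinct values of the monomials in $\mu_2,\dots,\mu_n$, which form a sequence decreasing to zero, and each $q_\nu$ is a polynomial.

Let $\chi$ be the characteristic polynomial of $\lambda_1^{-p}B_{w_0}$. By \eqref{eq-rigid} for the words $vw_0^Nu$ and the Cayley--Hamilton theorem, $\sum_\nu q_\nu(c)\chi(\nu)\nu^N=0$ for all large $N$. A first nonzero term would dominate this sum, so all its terms vanish. Choose an integer $h\ge1$ with $\chi(\mu_2^h)\ne0$. By density, $q_{\mu_2^h}$ is the zero polynomial. Its coefficient of $c_2^h$ is $\binom ph$, so $p$ is an integer.
\end{proof}

\begin{thm}\label{thm-multi}
If $\cM$ is Zariski dense and $\beta(\cM)<n$, then $\cM$ has a semialgebraic invariant multicone.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem-norm} and Proposition \ref{prop-rigid} to a lifting of block size less than $n$. Let $\mathcal X$ be the real Zariski closure of the points $(tA_wx_0,|t|^pB_wz_0)$, intersected with $\R^n\times K$. Define $\mathcal Y\subset\R^n\times K^*$ in the same way from the points $(tA_w^\top y_0,|t|^pB_w^\top\ell_0)$. Since $p$ is an integer, the identity
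\[
(\ell^\top z)^2=(y^\top x)^{2p}
\]
is polynomial. It therefore extends from these points to all $(x,z)\in\mathcal X$ and $(y,\ell)\in\mathcal Y$.

The projections of $\mathcal X$ and $\mathcal Y$ to $\R^n$ are semialgebraic and Zariski dense, so they have nonempty interiors. Let $X,Y$ be these interiors with the origin removed. The set $X$ is invariant under nonzero scalars and under the $A_i$.

Suppose that $y^\top x$ vanishes somewhere on $X\times Y$. Lifting the vectors of Lemma \ref{lem-config}, we get for every $M$ points $z_s\in K$ and $\ell_T\in K^*$ with $\ell_T^\top z_s=0$ exactly when $s\in T$. After scaling, this contradicts (F2) and Lemma \ref{lem-ramsey} with $\eta=1/2$ and $\delta\to0$.

So $y^\top x\ne0$ on $X\times Y$. The set $X$ has finitely many connected components $X_a$, which are open, semialgebraic and invariant under positive scalars. Let $K_a$ be the closed convex hull of $X_a$. For an open ball $U\subset Y$, the sign of $y^\top x$ is constant on $X_a\times U$, so $K_a$ is pointed. Finally, each $A_i$ maps each component into a component.
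\end{proof}

\begin{corollary}\label{cor-rot}
Let $\cM$ be Zariski dense. Suppose that, for some product, all eigenvalues of largest modulus have arguments outside $\pi\Q$. Then $\beta(\cM)=n$.
\end{corollary}

\begin{proof}
If there is an invariant multicone, every product has a power that preserves one of its cones. By the Perron--Frobenius theorem, the spectral radius of that power is one of its eigenvalues.
\end{proof}

Thus, in a Zariski dense set, a leading irrational rotation in a single plane forces blocks of the full size $n$.

\section{Genericity results}\label{sec-generic}

\subsection{Preliminary results: eigenvalues and invariant subspaces}

\begin{lemma}\label{lem-dense}
(a) Let $\cM$ be absolutely irreducible. Suppose that the eigenvalues of each $A_i$ satisfy no relation $\prod_j\lambda_j^{e_j}=1$ with $0\ne e\in\Z^n$ and $\sum_je_j=0$. Then $\cM$ is Zariski dense.

(b) If $\cM$ is generic, the $n$ eigenvalues of each nonempty product are algebraically independent, and $\cM$ is Zariski dense.
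\end{lemma}

\begin{proof}
(a) The Zariski closure in $GL_n(\C)$ of the nonzero multiples of products is a group. By the hypothesis, no nontrivial character is trivial on all multiples of powers of $A_i$. So this group contains the whole torus that is diagonal in the eigenbasis of $A_i$, and its Lie algebra contains all matrices diagonal in that basis, including $A_i$. A Lie algebra that contains all diagonal matrices is spanned by matrix units, and hence is closed under multiplication. Ours thus contains all products, so it is $\C^{n\times n}$.

(b) The coefficients of the characteristic polynomial of $A_w$ define a polynomial map over $\Q$ from $(\C^{n\times n})^m$ to $\C^n$. It is onto, as one sees by taking all $A_i$ equal and diagonal. So these coefficients, and the eigenvalues, are algebraically independent for a generic set. Absolute irreducibility is a nonempty Zariski open condition over $\Q$, so (a) applies.
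\end{proof}

Extend the notation $A_g$ to elements $g$ of the free group on the letters $1,\dots,m$. A \emph{word} still means a word without inverses. The free group acts on $\PP^{n-1}(\C)\times\PP^{n-1}(\C)$ by $g\cdot([x],[y])=([A_gx],[A_g^{-\top}y])$.

\begin{definition}[Splitting]
The element $g$ \emph{splits} $\zeta=([x],[y])$ if $y^\top A_g^jx=0$ for all $j\ge0$.
\end{definition}

If $g$ splits $\zeta$, so do its positive powers, and $fgf^{-1}$ splits $f\cdot\zeta$. The next lemma is proved in Appendix \ref{app-split}.

\begin{lemma}\label{lem-split}
Let $\cM$ be generic, and let $g,h$ be conjugates of nonempty words. If $g$ and $h$ split the same point, they commute in the free group.
\end{lemma}

\subsection{Semialgebraic multicones and domination}

To pass from invariance to domination, we study the trajectories that stay on the boundary of a multicone forever.

\begin{definition}[Contact path]
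A \emph{path} of an invariant multicone is a sequence $(\omega_t,a_t)_{t\in\Z}$ of letters and indices with $a_t=\omega_t\cdot a_{t+1}$. It is a \emph{contact path} if there are nonzero $x_t\in K_{a_t}$ and $y_t\in K_{a_t}^*$ with
\begin{equation}\label{eq-contact}
x_t=A_{\omega_t}x_{t+1},\qquad y_{t+1}=A_{\omega_t}^\top y_t,\qquad y_t^\top x_t=0.
\end{equation}
\end{definition}

\begin{lemma}\label{lem-periodic}
For a generic set with a semialgebraic invariant multicone, the letter sequence $(\omega_t)$ of every contact path is periodic.
\end{lemma}

\begin{thm}\label{thm-dom}
A generic set with a semialgebraic invariant multicone is dominated.
\end{thm}

The proofs are in Appendices \ref{app-periodic} and \ref{app-dom}. The idea that an algebraic boundary forces periodicity goes back to the work of Lagarias and Wang on the finiteness conjecture \cite{LW}. The route to domination through almost multiplicativity of norms was explored for $n=2$ in \cite{BKM}.

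\begin{thm}\label{thm-main}
Let $\cM$ be a generic set of $m\ge2$ real matrices of size $n\ge2$. If $\cM$ is dominated, it has a lifting to nonnegative matrices, and $\beta(\cM)=1$. Otherwise $\beta(\cM)=n$.
\end{thm}

\begin{proof}
The upper bounds are in Section \ref{sec-lift}. If $\beta(\cM)<n$, then $\cM$ is dominated by Lemma \ref{lem-dense}, Theorem \ref{thm-multi} and Theorem \ref{thm-dom}.
\end{proof}

\begin{remark}
Both cases have positive measure. Sets of positive matrices are dominated, and a set in which $A_1$ has nonreal leading eigenvalues is not.

Genericity cannot be dropped. The matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and its transpose form a nonnegative pair that is not dominated. Intermediate values of $\beta$ also occur: the semidefinite lifting of a generic nondominated set of size $k\ge2$ has size $k(k+1)/2$, and still has $\beta=k$.
\end{remark}

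\section{Numerical examples}\label{sec-ex}

\begin{ex}
Example 3 of \cite{JGC} is the pair
\[
A_1=\begin{pmatrix}0&1&1\\1&0&0\\0&-1&0\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&1&0\\-1&0&1\\-1&0&0\end{pmatrix}.
\]
We show that $\beta=3$, so that it has no polyhedral or second-order cone lifting.

The characteristic polynomials are $\lambda^3-\lambda+1$ and $\lambda^3+\lambda+1$. They are irreducible, with discriminants $-23$ and $-31$, so both have Galois group $S_3$. A common eigenvector of the matrices, or of their transposes, would make the two cubic fields isomorphic, which the discriminants exclude. By Burnside's theorem the pair is absolutely irreducible.

For each matrix, the relations in Lemma \ref{lem-dense}(a) form an $S_3$-invariant lattice in the irreducible plane $\sum_j e_j=0$. If this lattice were nonzero, it would have rank two. All eigenvalues would then have the same modulus, and the real one would be $\pm1$, which is false. So the pair is Zariski dense.

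The real eigenvalue of $A_2$ lies in $(-1,0)$ and $\det A_2=-1$, so its leading eigenvalues are a nonreal pair. We have just seen that their ratio is not a root of unity. Corollary \ref{cor-rot} applies.
\end{ex}

The next two examples use $D=I+(\Lambda-1)\xi\xi^\top$, where $|\xi|=1$ and $\Lambda>1$. If $x$ makes an angle $\theta$ with $\xi$, a direct computation gives
\begin{equation}\label{eq-phi}
\phi(D,x)=\frac{1+(\Lambda^2-1)\sin^2\theta}{\Lambda}.
\end{equation}

\begin{ex}
Consider the absolutely irreducible pair
\[
A_1=\begin{pmatrix}2&-1\\1&2\end{pmatrix},\qquad A_2=\begin{pmatrix}2&0\\0&1\end{pmatrix}.
\]
The matrix $A_1$ is a multiple of the rotation by $\alpha=\arctan(1/2)$. Every line is within $\alpha/2$ of the line at angle $j\alpha$ for some $0\le j\le6$. For a unit vector $x$ on the first line, \eqref{eq-phi} gives
\[
\phi(A_1^jA_2,x)\le\tfrac12\big(1+3\sin^2(\alpha/2)\big)<0.58<e^{-0.07\cdot7}.
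\]
The transposed pair behaves in the same way, so the set is $0.07$-focusing. By Theorem \ref{thm-gap}, no pair of nonnegative matrices, of any size, reproduces all its periodic growth rates within a factor $1.017$.
\end{ex}

\begin{ex}\label{ex-sharp}
Let $\Lambda>2$. Choose unit vectors $\xi_1,\dots,\xi_m$, spanning $\R^n$ and pairwise nonorthogonal, such that every line makes an angle at most $\arcsin(1/\Lambda)$ with one of them. Put $A_i=I+(\Lambda-1)\xi_i\xi_i^\top$.

The span of the products contains every $\xi_i\xi_j^\top$, so the set is absolutely irreducible. By \eqref{eq-phi} it is $\gamma$-focusing with $\gamma=\log(\Lambda/2)$. So block size less than $n$ requires $\eps\ge\frac14\log(\Lambda/2)$, which is arbitrarily large.

For $n=2$, determinants and norms give $\Lambda^{1/2}\le\rho(A_w)^{1/|w|}\le\Lambda$. Hence the $1\times1$ matrices $B_i=\Lambda^{3/4}$ achieve $\eps=\frac14\log\Lambda$. Letting $\Lambda\to\infty$ shows that the constant $1/4$ in Theorem \ref{thm-gap} is sharp in this dimension.
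\end{ex}

\section{Conclusion}

For almost every set of matrices, domination decides whether the semidefinite lifting can be replaced by one with smaller blocks. When it can, the lifting may be taken nonnegative, and conitope norms become linear programs. For absolutely irreducible focusing sets, the obstruction persists under a fixed error in the growth rates.

These bounds concern liftings that follow all products. They do not restrict methods that use no invariant cone, or that follow only the fastest growing products. They also do not cover cones without a semidefinite description, such as the exponential cone. We do not know whether almost every nondominated set has an approximation gap as in Theorem \ref{thm-gap}.

\appendix

\section{Proof of Lemma \ref{lem-norm}}\label{app-norm}

We use the Perron--Frobenius theorem for a matrix $B$ with $BK\subset K$ \cite[Chapter 1]{BP}. The number $\rho(B)$ is an eigenvalue with an eigenvector in $K$. If a power of $B$ maps $K\setminus\{0\}$ into $\inter K$, then $B^L/\rho(B)^L\to z\ell^\top$ with $z\in\inter K$ and $\ell\in\inter K^*$.

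\textbf{Reduction.} Suppose that $K$ has an invariant face $F\ne\{0\},K$. The face $F'=K^*\cap F^\perp$ is nonzero and invariant under the $B_i^\top$. Let $B_i'$ be the restriction of $B_i$ to the span of $F$. Let $B_i''$ be the adjoint of the restriction of $B_i^\top$ to the span of $F'$. These families have smaller dimensions. They preserve $F$ and the dual of $F'$ in its span, whose block sizes are no larger than that of $K$, by (F1).

We claim that $\rho(B_w)=\max\{\rho(B_w'),\rho(B_w'')\}$. Take an eigenvector $\ell\in K^*$ of $B_w^\top$ for $\rho(B_w)$. If $\ell\in F'$, then $\rho(B_w)$ is an eigenvalue of $B''_w$. Otherwise $\ell$ restricts to a nonzero left eigenvector of $B_w'$. The reverse inequality is clear.

Repeating this step and taking the direct sum, we obtain an $\eps$-lifting with the same spectral radii and no larger block size, whose summands have no nontrivial invariant face.

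\textbf{Upper bound.} Consider one summand, again written $(B_i,K)$, and let $\Sigma=I+\sum_iB_i$. For $0\ne z\in K$, the smallest face containing $\Sigma z$ contains $z$ and every $B_iz$. If it equals the smallest face containing $z$, then it is invariant, so it is $K$. Otherwise its dimension is larger. Hence a power of $\Sigma$ maps $K\setminus\{0\}$ into $\inter K$.

By the limit above and \eqref{eq-pos}, there are $L$ and $c>0$ with $\tr(\Sigma^LB_w)\ge c\|B_w\|$ for all $w$. Expanding $\Sigma^L$ and bounding traces by spectral radii gives
\[
\|B_w\|\le C_1\max_{|v|\le L}\rho(B_{vw})\le C_2\big(e^{\eps|w|}\|A_w\|\big)^p.
\]
The same bound follows for the direct sum.

\textbf{Lower bound.} Choose finitely many words $v$ whose products span $\R^{n\times n}$. For the direct sum,
\[
\|A_w\|\le C_3\max_v|\tr A_{vw}|\le C_4e^{\eps|w|}\max_v\rho(B_{vw})^{1/p}\le C_5e^{\eps|w|}\|B_w\|^{1/p}.
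\]
This proves \eqref{eq-norm}. \qed

\section{Proof of Lemma \ref{lem-split}}\label{app-split}

Suppose that $g,h$ do not commute. By projective elimination, the tuples in $GL_n(\C)^m$ for which $g,h$ split a common point form a Zariski closed set defined over $\Q$. It is enough to find one tuple outside this set.

Let $(D_i)$ be a generic tuple of $2\times2$ matrices. The map $f\mapsto D_f$ is injective, because $GL_2(\R)$ contains free groups of rank $m$. So $D_g,D_h$ generate a nonabelian free group, and have no common eigenvector. By Lemma \ref{lem-dense}(b), neither has an eigenvalue ratio that is a root of unity.

In an eigenbasis of $D_g$, the eigenvector matrix of $D_h$ has no zero entry. After rescaling both eigenbases it becomes
\[
R_\theta=\begin{pmatrix}\cosh\theta&\sinh\theta\\ \sinh\theta&\cosh\theta\end{pmatrix},
\qquad\theta\in\C,\quad\sinh2\theta\ne0.
\]
With $\Delta(D)=(\tr D)^2-4\det D$, one computes
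\[
\frac{\det(D_gD_h-D_hD_g)}{\Delta(D_g)\Delta(D_h)}=-\frac14\sinh^22\theta.
\]
The left side is a rational function of the entries of the $D_i$, with rational coefficients. It is nonzero at our tuple. When all $D_i$ equal $\operatorname{diag}(2,1)$, it is defined, since $g,h$ are conjugates of nonempty words, and it vanishes. So it is nonconstant, and its generic value is transcendental. Hence $e^\theta$ is transcendental.

Now take $A_i=\operatorname{Sym}^{n-1}D_i$, the action on binary forms of degree $n-1$. The matrices $A_g,A_h$ have simple eigenvalues. Their eigenbases are related by $\operatorname{Sym}^{n-1}R_\theta=e^{\theta J}$, where $J$ is tridiagonal with positive entries next to the diagonal. For such $J$ and real $t>0$, all minors of $e^{tJ}$ are positive \cite{Sw}. Here they are Laurent polynomials in $e^t$ over $\Q$, so none vanishes at $t=\theta$.

Consequently any $n$ of the $2n$ eigenvectors of $A_g$ and $A_h$ are independent. So an invariant subspace $E$ of $A_g$ and an invariant subspace $E'$ of $A_h$ satisfy $E\cap E'=\{0\}$ or $E+E'=\C^n$. If $g,h$ both split $([x],[y])$, the spans of the vectors $A_g^jx$ and of the vectors $A_h^jx$ would both contain $x$ and lie in $\ker y^\top$. This is impossible. \qed

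\section{Proof of Lemma \ref{lem-periodic}}\label{app-periodic}

Put $\zeta_t=([x_t],[y_t])$, so that $\zeta_t=\omega_t\cdot\zeta_{t+1}$. Partition $\Z$ into finitely many classes $J$ such that $(a_t,\omega_{t-1},\omega_t)$ is constant on $J$ and the complex Zariski closure $W_J$ of $\{\zeta_t:t\in J\}$ is irreducible. To do so, first partition by the triple, then assign each $t$ to one irreducible component of the resulting closure that contains $\zeta_t$.

\textbf{Step 1.} \emph{If $w\cdot W_J=W_J$ for a nonempty word $w$, then $w$ splits every point of $W_J$.}

The first projection of $W_J$ is an irreducible variety invariant under $A_w$. By Lemma \ref{lem-dense}(b), the powers of $A_w$ are Zariski dense in a full diagonal torus. This torus has finitely many orbits in projective space, and their closures are linear. So the projection is $\PP(E)$ for an $A_w$-invariant subspace $E$. This subspace is the complexification of the real span $E_\R$ of the $x_t$, $t\in J$.

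Let $a$ be the index of the class. The boundary of $K_a\cap E_\R$ in $E_\R$ is semialgebraic, nowhere dense and invariant under positive scalars. So a nonzero homogeneous polynomial $f$ on $E$ vanishes on it. Since $W_J$ is irreducible, the points $\zeta_t$ with $t\in J$ and $f(x_t)\ne0$ are still dense in $W_J$.

For these $t$, the form $y_t^\top$ is nonnegative on $K_a\cap E_\R$ and vanishes at the interior point $x_t$. Hence it vanishes on $E$. By density, every $([x],[y])\in W_J$ has $x\in E$ and $y^\top E=0$. This proves Step 1.

\textbf{Step 2.} \emph{Each $\zeta_t$ is split by a word $g_t$ that begins with $\omega_t$.}

Let $t\in J$. By irreducibility there is a class $J'$ such that the points $\zeta_s$ with $s\in J$ and $s+1\in J'$ are dense in $W_J$. Thus $\omega_t^{-1}\cdot W_J\subset W_{J'}$. Repeat this from $J'$ until a class recurs. We get a word $u$ beginning with $\omega_t$, a nonempty word $w$ and a class $J''$ with
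\[
u^{-1}\cdot W_J\subset W_{J''},\qquad w^{-1}\cdot W_{J''}\subset W_{J''}.
\]
The last inclusion is an equality, by dimension. By Step 1, $uwu^{-1}$ splits $\zeta_t$. The same argument with $s-1$ in place of $s+1$ gives nonempty words $v,w'$ such that $v^{-1}w'v$ splits $\zeta_t$.

By Lemma \ref{lem-split} these two elements commute, so they are powers of one element. Both have positive exponent sum. Hence $uw^ju^{-1}=v^{-1}w'^lv$, that is $vuw^j=w'^lvu$, for arbitrarily large positive $j,l$. For large $j$, the word $w^j$ therefore ends with $u$. So $g_t=uw^ju^{-1}$ is a word beginning with $u$, and it splits $\zeta_t$.

\textbf{Step 3.} The cyclic shift $\omega_t^{-1}g_t\omega_t$ is a word that splits $\zeta_{t+1}$. By Lemma \ref{lem-split} it commutes with $g_{t+1}$, so these two words have the same infinite repetition. Thus $g_t^\infty=\omega_tg_{t+1}^\infty$ for all $t$, and
\[
g_t^\infty=\omega_t\omega_{t+1}\omega_{t+2}\cdots.
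\]
Every right tail of $\omega$ is therefore periodic. A shift does not change the least period, so $\omega$ is periodic. \qed

\section{Proof of Theorem \ref{thm-dom}}\label{app-dom}

\textbf{Leading eigenvalues.} Let $w$ be a nonempty word. Some power $A_w^j$ preserves a cone, so $A_w$ has a leading eigenvalue $\lambda$ with $\lambda^j>0$. Another eigenvalue $\mu$ of the same modulus would give $\lambda^{2j}=\mu^j\bar\mu^j$, against Lemma \ref{lem-dense}(b). So $\lambda$ is real, and $\lambda^{-N}A_w^N$ converges to a projector $\Pi_w$ of rank one.

\textbf{Almost multiplicativity.} We show that for some $c>0$ and all words $u,v$,
\begin{equation}\label{eq-mult}
\|A_uA_v\|\ge c\,\|A_u\|\,\|A_v\|.
\end{equation}
Write $\hat A=A/\|A\|$. Call a sequence of pairs of words $(u_N,v_N)$ \emph{cancelling} if $\hat A_{u_N}\to U$ and $\hat A_{v_N}\to V$ with $UV=0$. If \eqref{eq-mult} fails, such a sequence exists. Both limits are singular, so both lengths tend to infinity.

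Every cancelling sequence produces a contact path, as follows. Place position $0$ at the junction of $u_N$ and $v_N$. Label the right end of $u_Nv_N$ by a fixed index $a$, and propagate the labels to the left. Along a subsequence, the left end has a constant label $b$, and the labelled words converge to a path $(\omega_t,a_t)$. Fix $x\in\inter K_a$ and $y\in\inter K_b^*$. The vectors $x_0=Vx$ and $y_0=U^\top y$ are nonzero by \eqref{eq-pos}, and $y_0^\top x_0=0$. Define $x_t,y_t$ by \eqref{eq-contact}. They are limits of positive multiples of the images of $x$ and $y$ at position $t$, so they lie in $K_{a_t}$ and $K_{a_t}^*$. By Lemma \ref{lem-periodic}, both halves of $\omega$ are repetitions of one word $w$.

Along this subsequence write $u_N=u_N'w^{j_N}$ and $v_N=w^{l_N}v_N'$, with $j_N,l_N$ maximal. Both exponents tend to infinity. We may assume that $\hat A_{u_N'}\to U'$ and $\hat A_{v_N'}\to V'$.

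If $U'\Pi_w=0$, then $(u_N',w^{2N})$ is also cancelling. A subsequence of it converges to a periodic sequence whose right half is $w^\infty$. Then some $u_N'$ ends with $w$, against maximality. So $U'\Pi_w\ne0$, and likewise $\Pi_wV'\ne0$. It follows that $U$ and $V$ are nonzero multiples of $U'\Pi_w$ and $\Pi_wV'$. As $\Pi_w$ is a projector of rank one, $UV\ne0$. This contradiction proves \eqref{eq-mult}.

\textbf{Domination.} Since $\kappa(w)=\|\wedge^2A_w\|/\|A_w\|^2$, inequality \eqref{eq-mult} gives
\[
\kappa(uv)\le c^{-2}\kappa(u)\kappa(v).
\]
If $\kappa<c^2$ on all words of some length, then $\cM$ is dominated. Suppose instead that there are arbitrarily long words with $\kappa\ge c^2$. Since $\kappa\le1$, all their factors have $\kappa\ge c^6$. So the paths on which every factor has $\kappa\ge c^6$ form a nonempty, compact, shift-invariant set. Take a path in a minimal such set. Each of its finite segments, with its labels, occurs in it infinitely often.

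Suppose that the product along some segment maps its initial cone, without the origin, into the interior of its final cone. By Birkhoff's theorem \cite{Bi}, this product strictly contracts the Hilbert metric, and no step of the path expands it. Along segments with more and more disjoint copies of it, the Hilbert diameter of the image of the initial cone tends to zero. Every limit of the normalized products then has rank one, so $\kappa\to0$. This contradicts the choice of the path.

Hence, for every $t>0$, some nonzero vector of $K_{a_t}$ is carried to the boundary of $K_{a_{-t}}$. Choose a supporting form there. This gives a solution of \eqref{eq-contact} on $[-t,t]$, lying in the cones and their duals. Normalize it by $|x_0|=|y_0|=1$ and let $t\to\infty$ along a subsequence. The path is then a contact path, so its letters repeat a word $w$, by Lemma \ref{lem-periodic}. But $\kappa(w^N)\to0$ because $\Pi_w$ has rank one, which again contradicts the choice of the path. \qed

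\end{document}
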